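# RECOVERING DYNAMICS AND PAYOFFS FROM TWO TRANSFERS IN ZERO-SUM STOPPING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an inverse problem for a zero-sum stopping game in which neither the Markov dynamics nor the running payoff is known. An experimenter sets two constants, one paid if the maximizer stops and one paid if the minimizer stops, and learns only who stops at which state. No transition, duration or realized payoff is observed. With one player, such responses say nothing about the dynamics of a finite chain. We show that with two players they determine the whole model. For every $n$-state chain and every payoff outside finitely many hyperplanes, the generator and payoff are identified with local Lipschitz stability. The payoff takes $n$ indifference prices and the generator takes a further $n(n-1)$, which is optimal. A four-state example shows that exceptional payoffs exist. On an interval, identification holds without exception among stochastically monotone Feller processes with strictly increasing payoffs. This class includes every Lévy process, and the proof does not use smooth fit.

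## 1 INTRODUCTION

In a game option, the holder may exercise and the writer may cancel by paying the exercise value plus a penalty (Kifer, 2000). Both decisions reflect how the parties expect the state to move. Suppose that we can add a constant to each party's settlement and see the states at which each then stops. How much of the dynamics do these decisions reveal?

Anonymous (2026) recovers two owner-specific transfers from the stopping boundaries of a scalar diffusion. The dynamics are an input to that construction, and in its experiments their estimation error dominates the error in the boundaries. Its cross-owner response law suggests that this input may be unnecessary. For Brownian motion with volatility $\sigma$ and unit discount rate, the law implies that transfers $(\alpha,\beta)$ holding the lower contact $a$ fixed satisfy
$$\frac{d\alpha}{d\beta}=\frac{1}{\cosh(\sqrt2\,(b-a)/\sigma)},$$
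where $b$ is the upper contact. This slope does not involve the payoffs, and it reveals $\sigma$.

That calculation rests on a second-order ODE. A general chain has $n(n-1)$ unknown rates and no ordering of its states, and a process with jumps has an unknown kernel. The experimenter still controls only two numbers. We show that two suffice. As the gap between the transfers widens, the players give up their stopping regions gradually, and each player's response to the other's retreat exposes a new part of the generator. Our contributions are:

- First, we identify the generator and a generic payoff of any finite chain. The reconstruction is explicit and locally Lipschitz, and it uses the fewest possible prices for the generator (Theorem 1).
- Second, we identify any stochastically monotone Feller process on an interval together with any strictly increasing continuous payoff (Theorem 2).
- Finally, we show that identification can fail if one drops the second player, the genericity condition, or the common base settlement (Section 6).

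## 2 RELATED WORK

**Forward stopping games.** We use the existence theorem of Ekström & Peskir (2008). Aspirot et al. (2024) solve Lévy games whose settlements differ by a constant and show that smooth fit can fail. With one player, our experiment is the retirement problem of Whittle (1980), whose indifference prices are the indices of Gittins (1979).

**Inverse stopping.** Kruse & Strack (2019) and Anonymous (2026) recover transfers when the dynamics are known or separately estimated. Ekström & Hobson (2011) and Hobson & Klimmek (2011) construct diffusions from the *values* of a family of stopping problems with known payoffs. We observe no values, do not know the payoff, and allow jumps.

**Rewards and world models from behavior.** Amin et al. (2017), Cao et al. (2021) and Liu & Lin (2026) identify rewards using known transition laws. In the other direction, Richens et al. (2025) extract transitions from policies for known multi-step goals, and Letcher et al. (2026) extract them from action values for known rewards. Batra (2026) shows that optimal actions for all state–action rewards generally leave a kernel undetermined, and obtains recovery from transition-dependent rewards. Our game is more special than a general decision process. In return, dynamics and payoff are recovered together from decisions alone, using two scalar instruments whatever the number of states. We know of no earlier result of this kind.

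**Borrowed tools.** Equation (9) is a two-player form of Whittle's derivative formula. Equation (7) is related to the decomposition of a path at its minimum (Millar, 1978). The last step of Theorem 2 follows the idea of Blumenthal et al. (1962) that hitting distributions determine a process. The finite reconstruction resembles layer stripping for resistor networks (Curtis & Morrow, 2000).

## 3 PROBLEM SETUP

**Forward game.** A *model* consists of a conservative Feller process $X$ on a compact metric space $E$ and a running payoff $f\in C(E)$. Write $P_t$ for the semigroup, $\mathcal G$ for the generator and $R=(1-\mathcal G)^{-1}$. Time is measured so that the discount rate is one. Given transfers $z=(\alpha,\beta)$ with $\alpha<\beta$, Max chooses a stopping time $\tau$, Min chooses $\vartheta$, and Min pays Max
$$J^z_x(\tau,\vartheta)=\mathbb E_x\Big[\int_0^{\tau\wedge\vartheta}e^{-t}f(X_t)\,dt+\alpha e^{-\tau}\mathbf 1_{\tau\le\vartheta}+\beta e^{-\vartheta}\mathbf 1_{\vartheta<\tau}\Big].\tag{1}$$
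This covers settlements $\ell+\alpha$ and $\ell+\beta$ with a common base $\ell$ in the domain of $\mathcal G$. Dynkin's formula reduces that game to (1) with net running payoff $f+\mathcal G\ell-\ell$.

Let $T_A=\inf\{t\ge0:X_t\in A\}$. For a right-continuous, quasi-left-continuous strong Markov process and bounded continuous ordered settlements, the discounted game has a value, and the entry times of the two contact sets form a saddle point (Ekström & Peskir, 2008). Subtracting $Rf$ puts (1) in that form. Thus the value $V^z$ lies in $[\alpha,\beta]$, and the sets $S_-(z)=\{V^z=\alpha\}$ and $S_+(z)=\{V^z=\beta\}$ satisfy
$$J_x^z(\tau,T_{S_+(z)})\le V^z(x)\le J_x^z(T_{S_-(z)},\vartheta)\qquad\text{for all }x,\tau,\vartheta.\tag{2}$$

**Observations and inverse objective.** The *response map* of a model is $z\mapsto(S_-(z),S_+(z))$. The experimenter knows $E$ and can evaluate this map. The goal is to recover $\mathcal G$ and $f$.

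## 4 FINITE CHAINS

Let $E$ have $n\ge2$ states, let $Q$ be any generator, and put $q_x=\sum_{y\ne x}Q(x,y)$. The value is the unique solution of the contractive Bellman equation
$$V(x)=\operatorname{med}\Big(\alpha,\ \beta,\ \frac{f(x)+\sum_{y\ne x}Q(x,y)V(y)}{1+q_x}\Big),\tag{3}$$
where med is the median. A discrete-time chain $P$ with discount factor $\gamma$ and reward $(1-\gamma)f$ is the case $Q=\gamma(P-I)/(1-\gamma)$.

Fix the *gap* $g=\beta-\alpha$. Each state has two *indifference prices* $m_x(g)<M_x(g)$. Min stops at $x$ exactly when $\alpha\le m_x(g)$, and Max stops exactly when $\alpha\ge M_x(g)$. Each price can therefore be located by bisection on stop-or-continue observations. The intervals $I_x(g)=[m_x(g),M_x(g)]$ expand continuously with $g$, and the reconstruction follows this expansion.

**Step 1: start from a vanishing gap.** As $g\downarrow0$, both prices tend to $f(x)$, which we call the price at gap zero. If $f$ is injective, the intervals are disjoint for small $g$, and
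$$M_x(g)=f(x)+g\,Q(x,\{f>f(x)\}),\qquad m_x(g)=f(x)-g-g\,Q(x,\{f<f(x)\}).\tag{4}$$
This gives the total rates from $x$ to states of higher and of lower payoff.

**Step 2: advance to the next meeting.** For $f(x)<f(y)$, the intervals $I_x$ and $I_y$ first meet at a gap $g_{xy}=g_{yx}$. At the meeting point, Max is indifferent at $x$ and Min at $y$. These points are the finite analogue of the contact-to-transfer chart of Anonymous (2026).

Let $0=g_0<g_1<\dots<g_K$ list zero and the distinct meeting gaps, and set
$$\mathrm{Lo}_k(x)=\{y:f(y)<f(x),\ g_{xy}>g_k\},\qquad \mathrm{Hi}_k(x)=\{y:f(y)>f(x),\ g_{xy}>g_k\}.$$
The *stage data* $\mathcal D_k$ consist of $f$, the rates $Q(x,y)$ with $g_{xy}\le g_k$, and the totals $Q(x,\mathrm{Lo}_k(x))$ and $Q(x,\mathrm{Hi}_k(x))$. Step 1 supplies $\mathcal D_0$, and $\mathcal D_K$ is the whole model. We show that $\mathcal D_{k-1}$ predicts all behavior up to gap $g_k$.

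**Step 3: separate two new rates.** Suppose that $x$ and $y$ meet at $g_k$, with $f(x)<f(y)$. Observe $\alpha=M_x(g)$ at a slightly larger gap $g$. The value $V$ at these transfers can be computed from $\mathcal D_{k-1}$, and Min no longer stops at $y$. Max's indifference at $x$ then gives
$$Q(x,y)=\frac{f(x)-\alpha+\sum_{u\ne x:\,g_{xu}<g_k}Q(x,u)\,(V(u)-\alpha)+g\,Q(x,\mathrm{Hi}_{k-1}(x))}{\beta-V(y)}.\tag{5}$$
The price $m_y(g)$ gives $Q(y,x)$ in the same way.

**Definition 1** (Simple model). *A model $(Q,f)$ is* simple *if $f$ is injective and, for every $g>0$, no three of the $2n$ prices coincide.*

**Theorem 1** (Two transfers identify a finite chain).

*(i) For every $Q$, the payoffs $f$ for which $(Q,f)$ is not simple lie in finitely many hyperplanes.*

*(ii) No other model on $E$ has the same response map as a simple model $(Q,f)$. Moreover, there are a finite set of gaps and constants $C,\varepsilon_0>0$, depending on $(Q,f)$, with the following property. If the prices of any model $(\tilde Q,\tilde f)$ at those gaps are within $\varepsilon\le\varepsilon_0$ of the true prices, then*
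$$\max_{x,y}|\tilde Q(x,y)-Q(x,y)|+\max_x|\tilde f(x)-f(x)|\le C\varepsilon.$$

*(iii) Fix $\Lambda>0$. An adaptive procedure recovers every simple model with $\max_xq_x\le\Lambda$ from the $n$ prices at gap zero and $n(n-1)$ further prices. No deterministic procedure does so with fewer further prices.*

Appendix B gives the proof. The theorem needs no irreducibility, reversibility or sparsity.

## 5 MONOTONE PROCESSES ON AN INTERVAL

Now let $E=[0,1]$. Call $X$ *monotone* if each $P_t$ preserves nondecreasing functions. Every Feller process on $E$ with continuous paths is monotone. So is every Lévy process, after identifying $[-\infty,\infty]$ with $E$ and making the endpoints absorbing.

For increasing $f$, Max stops on a lower set and Min on an upper set. There is no longer a next meeting to advance to, so we argue through exit probabilities. For disjoint sets $D$ and $U$, write
$$h_-^{D,U}(x)=\mathbb E_x[e^{-T_D};T_D<T_U],\qquad h_+^{D,U}(x)=\mathbb E_x[e^{-T_U};T_U<T_D].\tag{6}$$

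**Step 1: read the cross-owner slopes.** Move the transfers so that Max stays indifferent at a state $y$, and record the slope $d\alpha/d\beta$ as Min's region passes through an upper set $U$. Informally, let $K_\theta(U)$ be the set of states $y$ whose slope is at most $\theta$. Appendix C defines these sets without derivatives. It shows that they depend only on $X$ and that the response map determines them for almost every $\theta$.

**Step 2: solve for the exit probabilities.** For a lower set $D$ and a state $x$, both strictly below $U$, we prove
$$h_+^{D,U}(x)=\int_0^1\Big(1-h_-^{D\cup K_\theta(U),\,U}(x)\Big)\,d\theta.\tag{7}$$
A mirror identity expresses $h_-$ through $h_+$. For $\theta$ near one, $K_\theta(U)$ nearly fills the space below $U$. This forces the pair of identities to determine $h_\pm$ almost everywhere.

**Step 3: recover the process.** The exit probabilities determine the discounted overshoot distributions, and these determine the resolvent.

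**Theorem 2** (Two transfers identify a monotone process). *Let $X$ and $\tilde X$ be monotone Feller processes on $[0,1]$, and let $f$ and $\tilde f$ be continuous and strictly increasing. If the two models have the same response map, then $f=\tilde f$ and $P_t=\tilde P_t$ for all $t$.*

In particular, the two stopping thresholds determine the drift, volatility and jump measure of a Lévy process. The payoff may be any unknown bounded, continuous, strictly increasing function.

## 6 LIMITS OF RECOVERY

**Q1: Is the opponent needed?** Yes. Remove Min, and suppose that on a finite space Max is seen to stop on $\{G\le\alpha\}$ for some function $G$. Every generator $Q$ is consistent with this behavior, by an elementary case of the representation of Bank & El Karoui (2004).

To see this, let $\underline G$ be the minimum of $G(X_t)$ up to an independent unit exponential time. Put $v(x)=\mathbb E_x\underline G$ and $f=v-Qv$, and define
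$$v^\alpha(x)=\mathbb E_x[\alpha\vee\underline G]=v(x)+\int_{-\infty}^\alpha\mathbb E_xe^{-T_{\{G\le s\}}}\,ds.$$
Each integrand $u$ satisfies $Qu-u\le0$, with equality on $\{G>s\}$. Hence $f+Qv^\alpha-v^\alpha\le0$, with equality on $\{G>\alpha\}=\{v^\alpha>\alpha\}$. So $v^\alpha$ is the one-player value and has the observed stopping set. Offering both transfers to a single agent adds nothing, since only the larger one is used.

**Q2: Are distinct payoffs enough in Theorem 1?** No. Take states $s,x,u,w$ with payoffs $-1,0,2,3$. The only nonzero jump rates are $Q(w,s)=1$, $Q(x,u)=p$ and $Q(x,w)=1-p$. By (3),
$$V(s)=\operatorname{med}(\alpha,\beta,-1),\quad V(u)=\operatorname{med}(\alpha,\beta,2),\quad V(w)=\operatorname{med}\big(\alpha,\beta,\tfrac{3+V(s)}2\big),$$
none of which involves $p$. Put $\bar V=pV(u)+(1-p)V(w)$. Max stops at $x$ exactly when $\bar V\le2\alpha$, and Min exactly when $\bar V\ge2\beta$.

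Each of $V(u)$ and $V(w)$ is at most $2\alpha$ exactly when $\beta\le2\alpha$ or $\alpha\ge1$. Each is at least $2\beta$ exactly when $\beta\le0$. The response map is therefore the same for all $p\in[0,1]$. Three prices coincide at $z=(1,2)$.

**Q3: Can the two base settlements be unrelated?** Not in general. Take a finite chain with one isolated state, and raise Min's base settlement by $B$ at all other states. Ordered settlements still require $\alpha\le\beta$, so the gap on the other states is at least $B$. If $B>\max f-\min f$, Lemma 1(ii) below shows that at most one player stops there. The responses on those states then reduce to $2(n-1)$ one-player indices. These are semialgebraic functions of $(n-1)^2$ parameters, so they cannot identify the model when $n\ge4$.

## 7 CONCLUSION

The responses of two opposed players to two constant transfers determine both the dynamics and the running payoff. This holds generically for finite chains, and always for monotone Feller processes with strictly increasing payoffs. The results assume exact equilibrium play and access to small gaps. We have not bounded the stability constant uniformly in $n$, and Theorem 2 gives no rate. Multidimensional diffusions remain open.

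---

**Appendix outline.** Appendix A collects facts about the forward game. Appendices B and C prove Theorems 1 and 2.

## A PROPERTIES OF THE FORWARD GAME

By (1), the value is nondecreasing in $(\alpha,\beta,f)$ and $1$-Lipschitz in $f$ for the supremum norm. Also
$$V^{z'}-V^z\le\max\{0,\ \alpha'-\alpha,\ \beta'-\beta\}.\tag{8}$$
Hence $S_-(z')\supset S_-(z)$ if $\alpha'-\alpha\ge\max\{0,\beta'-\beta\}$, and $S_+(z')\subset S_+(z)$ if $\beta'-\beta\ge\max\{0,\alpha'-\alpha\}$. Raising $\alpha$ alone enlarges both sets.

We use two standard facts about entry times. If $A_j\uparrow A$, then $T_{A_j}\downarrow T_A$. If $A_j\downarrow A$ and $\overline{A_{j+1}}\subset A_j$, then $T_{A_j}\uparrow T_A$ almost surely, by quasi-left-continuity. Along such sequences the functions (6) converge at $x$, provided the limit sets satisfy $\mathbb P_x(T_D=T_U<\infty)=0$. This holds in particular when $D$ and $U$ have disjoint closures.

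**Lemma 1.** *Every model has the following properties.*

*(i) $V^z$ is continuous and $\|P_tV^z-V^z\|_\infty\le Ct$. If $X$ is monotone and $f$ is nondecreasing, then $V^z$ is nondecreasing. Replacing $(f,\alpha,\beta)$ by $(-f,-\beta,-\alpha)$ changes the sign of the value.*

*(ii) $S_-(z)\subset\{f\le\alpha\}$ and $S_+(z)\subset\{f\ge\beta\}$.*

*(iii) For each nonempty open $N$ there are $x_N\in N$ and $C_N<\infty$, independent of $f$ and $z$, such that*
$$\sup_Nf\le\alpha-C_N(\beta-\alpha)\ \Rightarrow\ x_N\in S_-(z),\qquad \inf_Nf\ge\beta+C_N(\beta-\alpha)\ \Rightarrow\ x_N\in S_+(z).$$

*(iv) For $\alpha_0<\beta$,*
$$V^{(\alpha_0,\beta)}(x)=\beta-\int_{\alpha_0}^\beta h_-^{S_-(\alpha,\beta),\,S_+(\alpha,\beta)}(x)\,d\alpha.\tag{9}$$

*Proof.* (i) Restrict stopping to multiples of $s>0$. This game has a saddle point (Neveu, 1975, Section VI-6), and its value is the fixed point of a contraction on $C(E)$:
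$$V_s=\operatorname{med}\Big(\alpha,\ \beta,\ \int_0^se^{-t}P_tf\,dt+e^{-s}P_sV_s\Big).$$
Fix one player's optimal grid rule and round the opponent's time up to the grid. This changes the payoff by $O(s)$, except that rounding Min's time may create a tie, which only favors Min. Hence $\|V_s-V^z\|_\infty\le Cs$. Continuity, monotonicity and the sign symmetry pass to the limit.

Since $P_sV_s$ takes values in $[\alpha,\beta]$, the recursion gives $\|V_s-P_sV_s\|_\infty\le Cs$. Take $s=t/j$, telescope, and let $j\to\infty$.

(ii) With $\zeta=\tau\wedge\vartheta$,
$$J_x^z(\tau,\vartheta)-\alpha=\mathbb E_x\Big[\int_0^\zeta e^{-t}(f(X_t)-\alpha)\,dt+(\beta-\alpha)e^{-\vartheta}\mathbf 1_{\vartheta<\tau}\Big].$$
Suppose that $x\in S_-$ and $f(x)>\alpha$. Both $\tau=T_{\{f\le\alpha\}}$ and $\vartheta=T_{S_+}$ are almost surely positive. The display is then positive, contradicting (2). The other inclusion follows by symmetry.

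(iii) The domain of $\mathcal G$ is dense and contains the constants. It therefore contains some $\phi\ge0$ that is at least $1$ off $N$ and vanishes at a point $x_N\in N$. Put $C_N=\|\mathcal G\phi\|_\infty$ and let $\vartheta$ be the exit time of $N$. For any $\tau$, Dynkin's formula gives
$$\mathbb E_{x_N}[e^{-\vartheta};\vartheta<\tau]\le\mathbb E_{x_N}[e^{-\zeta}\phi(X_\zeta)]\le C_N\,\mathbb E_{x_N}\int_0^\zeta e^{-t}dt.$$
Under the first hypothesis, the display in (ii) is then nonpositive for every $\tau$. The second implication is symmetric.

(iv) Let $\alpha<\alpha'<\beta$, with stopping sets $S_\pm\subset S'_\pm$. By (2),
$$h_-^{S_-,S'_+}\le\frac{V^{(\alpha',\beta)}-V^{(\alpha,\beta)}}{\alpha'-\alpha}\le h_-^{S'_-,S_+}.$$
As $\alpha'\downarrow\alpha$, the closed sets $S'_\pm$ decrease to $S_\pm$. The right derivative in $\alpha$ is therefore $h_-^{S_-,S_+}$. The value is Lipschitz in $\alpha$ and tends to $\beta$ as $\alpha\uparrow\beta$, so integration gives (9). □

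## B PROOF OF THE FINITE-CHAIN THEOREM

**Proof roadmap.** We first describe the prices and prove genericity. We then show that the stage data predict behavior until the next meeting, and that one price per rate updates them. Stability and the query count follow from this recursion. Throughout, $\Lambda\ge\max_xq_x$.

**Step 1 (prices).** By (3),
$$\begin{aligned}x\in S_-&\iff\alpha\ge f(x)+\textstyle\sum_{y\ne x}Q(x,y)(V(y)-\alpha),\\ x\in S_+&\iff\beta\le f(x)+\textstyle\sum_{y\ne x}Q(x,y)(V(y)-\beta).\end{aligned}\tag{10}$$
At a fixed gap, both right sides are continuous and nonincreasing in $\alpha$, by (8). So each line holds with equality at exactly one $\alpha$. These values are $M_x(g)$ and $m_x(g)$, and both tend to $f(x)$ as $g\downarrow0$. The residual $f+QV-V$ vanishes at $x$ whenever $\alpha\in I_x(g)$.

Widening the gap by $\delta$ at fixed $\alpha$ raises the first right side by an amount in $[0,\Lambda\delta]$. Widening it at fixed $\beta$ lowers the second by such an amount. Consequently,
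$$0\le M_x(g+\delta)-M_x(g)\le\Lambda\delta,\qquad\delta\le m_x(g)-m_x(g+\delta)\le(1+\Lambda)\delta.\tag{11}$$
For $f(x)<f(y)$, the equation $M_x(g)=m_y(g)$ thus has a unique solution $g_{xy}>0$.

**Step 2 (genericity).** Fix a partition of $E$ into $S_-$, $S_+$ and a continuation set $W$. When it is the equilibrium partition, $V$ is a fixed linear function of $(\alpha,\beta,f|_W)$. If three prices equal $\alpha$, then three distinct states outside $W$ satisfy $f(x)=V(x)-QV(x)$.

Some nontrivial combination of these three equations eliminates $\alpha$ and $\beta$. The resulting linear relation on $f$ is nontrivial, because each of the three coordinates $f(x)$ appears in only one equation. There are finitely many partitions and triples. Adding the hyperplanes $f(x)=f(y)$ proves part (i).

From now on $(Q,f)$ is simple. The stage data $\tilde{\mathcal D}_k$ of any other model are formed using the sets $\mathrm{Lo}_k$ and $\mathrm{Hi}_k$ of the true model.

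**Step 3 (prediction between meetings).** We claim that if $\tilde{\mathcal D}_{k-1}=\mathcal D_{k-1}$, then the two models have the same values at all gaps $g\le g_k$.

Fix $g<g_k$ and a state $x$. Let $V$ be the true value and put $\tilde r=f+\tilde QV-V$. Suppose first that $\alpha\in I_x(g)$. The intervals of states in $\mathrm{Lo}_{k-1}(x)$ lie to the left of $I_x(g)$, so $V=\alpha$ on that set. Likewise $V=\beta$ on $\mathrm{Hi}_{k-1}(x)$. Hence $\tilde QV(x)=QV(x)$ and $\tilde r(x)=0$.

For $\alpha\ge M_x(g)$,
$$\tilde r(x)=f(x)-\alpha+\sum_{y\ne x}\tilde Q(x,y)(V(y)-\alpha).$$
This decreases in $\alpha$ and vanishes at $M_x(g)$, so it is nonpositive. Similarly $\tilde r(x)\ge0$ for $\alpha\le m_x(g)$. Thus $V$ solves (3) for $\tilde Q$. Uniqueness proves the claim for $g<g_k$, and continuity extends it to $g_k$.

**Step 4 (updating the stage data).** Let $d_k$ be the smallest positive distance between two true prices at gap $g_k$, and put
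$$g'_k=g_k+\frac{d_k}{4(1+\Lambda)}.$$
Call a model *aligned at stage $k$* if two conditions hold:

- each of its prices at $g_k'$ is within $d_k/3$ of the corresponding true price at $g_k$;
- $\tilde m_y(g'_k)<\tilde M_x(g'_k)$ for every pair with $g_{xy}=g_k$ and $f(x)<f(y)$.

By (11), the true model is aligned, and so is every model whose prices at $g'_k$ are close enough to the true ones. A model aligned at stage zero has disjoint intervals at $g_0'$, in the true order. By (10), its stage-zero totals are then given by (4).

Let $k\ge1$. Suppose that $f(x)<f(y)$ and $M_x(g_k)=m_y(g_k)=c$. By simplicity, all other true prices at $g_k$ are at distance at least $d_k$ from $c$. Consider an aligned model at gap $g'_k$ and $\alpha=\tilde M_x(g'_k)$. Those other prices lie on the same side of $\alpha$ as they did of $c$, and $\tilde m_y(g_k')<\alpha$. Its equilibrium partition $(S_-,W,S_+)$ is therefore the true partition at $(c,c+g_k)$, except that $y$ has moved from $S_+$ to $W$.

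Every $w\in W\cup\{x\}$ has $c\in I_w(g_k)$. For such $w$:

- If $u\in\mathrm{Lo}_{k-1}(w)$, then $M_u(g_k)\le m_w(g_k)\le c$, so $u\in S_-$.
- If $u\in\mathrm{Hi}_{k-1}(w)$, then $m_u(g_k)\ge M_w(g_k)\ge c$. Equality throughout forces $(w,u)=(x,y)$. In every other case $u\in S_+$.

Hence the linear equations $\tilde f+\tilde Q\tilde V-\tilde V=0$ on $W$ involve only $\tilde{\mathcal D}_{k-1}$ and the transfers. They are strictly diagonally dominant, so they determine $\tilde V$. Equality in the first line of (10) at $x$ now rearranges to (5), whose denominator is positive because $y\in W$. The mirror argument gives $\tilde Q(y,x)$ from $\tilde m_y(g'_k)$. Subtracting the new rates from the old totals gives the new totals.

Thus, for all aligned models, $\tilde{\mathcal D}_k$ is one fixed rational function of $\tilde{\mathcal D}_{k-1}$ and the prices at $g'_k$. Its denominators do not vanish at the true arguments.

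**Step 5 (identification and stability).** Use the gaps $0,g'_0,\dots,g'_K$. If $\varepsilon_0$ is small, a model whose prices there are within $\varepsilon_0$ of the true ones is aligned at every stage. By Step 4, its parameters are obtained from these prices by a fixed composition of maps, each smooth near the true arguments. This proves the Lipschitz bound. The case $\varepsilon=0$ gives identification, completing part (ii).

**Step 6 (number of prices).** The procedure gets $\mathcal D_0$ from (4) at gap $g'_0$. Given $\mathcal D_{k-1}$, it solves any model with these data up to the next meeting. By Step 3, this yields the true $g_k$, the true $d_k$ and the pairs that meet. It then queries at $g'_k$ and applies Step 4.

Suppose that $j\ge1$ states have a higher payoff than $x$. Their total rate from $x$ costs one price. Each meeting with one of them costs one more, except the last, whose rate is the remaining total. This makes $j$ prices. The same count applies to states of lower payoff, so each row costs $n-1$ prices.

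For the lower bound, part (i) and Fubini's theorem give an $f$ for which almost every admissible $Q$ is simple. These generators form a semialgebraic set of dimension $n(n-1)$, and each price is a semialgebraic function of $Q$. A real semialgebraic function on a set of dimension $d\ge1$ has a fiber of dimension at least $d-1$ (Bochnak et al., 1998, Section 9.3). Answer each query with the value on such a fiber of the remaining set. After fewer than $n(n-1)$ queries, infinitely many simple models remain. □

## C PROOF OF THE MONOTONE-PROCESS THEOREM

**Proof roadmap.** Steps 1–3 recover the payoff and show that the experiment reaches every pair of contacts. Step 4 constructs the sets $K_\theta$ and proves (7). Step 5 recovers these sets from the responses. Steps 6–7 recover the process.

Lower sets have the form $[0,a)$ or $[0,a]$, and upper sets $(b,1]$ or $[b,1]$. Either may be empty, with $\sup\emptyset=0$ and $\inf\emptyset=1$. By Lemma 1(i), $S_-$ is a closed lower set and $S_+$ a closed upper set. Reflecting the interval and changing signs gives a mirror version of each statement. Write $H_A(x)=\mathbb E_xe^{-T_A}$.

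**Step 1 (the payoff).** For $y<1$,
$$f(y)=\inf\{\alpha:\ y\in S_-(\alpha,\beta)\text{ for some }\beta>\alpha\}.$$
One inequality is Lemma 1(ii). For the other, take $\alpha>f(y)$ and apply Lemma 1(iii) to a short interval just above $y$, with a small gap. Hence $f=\tilde f$, using continuity at $y=1$.

**Step 2 (continuity of the contacts).** We claim that $a(z)=\sup S_-(z)$ and $b(z)=\inf S_+(z)$ are continuous. It suffices to treat $a$, which is upper semicontinuous because $V^z(x)$ is jointly continuous. Put $z_\varepsilon=(\alpha-\varepsilon,\beta)$. By (8), $S_-(z')\supset S_-(z_\varepsilon)$ for all $z'$ near $z$. So it remains to prove that $a(z_\varepsilon)\uparrow a(z)$.

Otherwise some nonempty open interval $O\subset S_-(z)$ misses every $S_-(z_\varepsilon)$. It also misses $S_+(z_\varepsilon)\subset S_+(z)$. Let $\eta$ be its exit time and $V=V^z$. Apply the strong Markov property to the equilibrium payoff at $z_\varepsilon$ and let $\varepsilon\downarrow0$. For $y\in O$, this gives
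$$\alpha=V(y)=\mathbb E_y\Big[\int_0^{\eta\wedge t}e^{-s}f(X_s)\,ds+e^{-\eta\wedge t}V(X_{\eta\wedge t})\Big].$$
By Lemma 1(i) and the strong Markov property at $\eta$,
$$|P_tV(y)-\mathbb E_yV(X_{\eta\wedge t})|\le Ct\,\mathbb P_y(\eta<t)=o(t).$$
It follows that $(P_tV(y)-\alpha)/t\to\alpha-f(y)$ on $O$. The left side is nondecreasing in $y$ and the limit is strictly decreasing, a contradiction.

**Step 3 (indifference curves).** Fix $y<1$. For $\beta>f(y)$, let $A_y(\beta)$ be the least $\alpha$ with $y\in S_-(\alpha,\beta)$. Lemma 1(ii)–(iii) gives $f(y)\le A_y(\beta)<\beta$. By (8), $A_y$ is nondecreasing and $1$-Lipschitz. By Step 2, the sets $S_-(A_y(\beta)-\varepsilon,\beta)$ increase to $[0,y)$ as $\varepsilon\downarrow0$.

Min's contact $b(A_y(\beta),\beta)$ is continuous in $\beta$, and it is nondecreasing by (8). It equals $1$ when $\beta>\max f$. It tends to $y$ as $\beta\downarrow f(y)$, by Lemma 1(iii) applied to intervals $(y+\delta,y+2\delta)$. It therefore takes every value in $(y,1)$.

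**Step 4 (the exit identity).** Fix $b\in(0,1)$ and $U=(b,1]$. Consider the auxiliary game for $X$ with running payoff $j(x-b)^+$ and transfers $(\theta,1)$, where $j\in\mathbb N$ and $0\le\theta<1$. Denote its stopping sets by $S^{j,\theta}_\pm$, and define
$$K_\theta(b)=\bigcap_jS_-^{j,\theta}.$$
This is a closed lower set, and it lies in $[0,b]$ by Lemma 1(ii). It increases with $\theta$ and with $b$. Continuity of the value in the payoff gives $K_\theta(b)=\bigcap_{b'>b}K_\theta(b')$. Lemma 1(iii) with $N=(y,b)$ shows that each $y<b$ belongs to $K_\theta(b)$ once $\theta$ is close enough to $1$.

As $j\to\infty$, we have $S_-^{j,\theta}\downarrow K_\theta(b)$. Lemma 1(ii)–(iii) also gives $S_+^{j,\theta}\uparrow U$. Let $v_j$ be the auxiliary value at $\theta=0$. Since Max may never stop and Min may stop at $T_U$,
$$H_{S_+^{j,0}}\le v_j\le H_U.\tag{12}$$
Hence $v_j\to H_U$.

Starting from $x<b$, the entry times of $K_\theta(b)$ and $U$ have no finite tie. Indeed, their closures meet only if $K_\theta(b)=[0,b]$, and then $T_{K_\theta(b)}=0<T_U$. Passing to the limit in (9) therefore gives
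$$H_U(x)=\int_0^1\big(1-h_-^{K_\theta(b),U}(x)\big)\,d\theta,\qquad x<b.$$

Let $D$ be a lower set with $\sup D<b$. Apply to both sides the operator
$$\phi\longmapsto\phi(x)-\mathbb E_x[e^{-T_D}\phi(X_{T_D});T_D<T_U].$$
The left side becomes $h_+^{D,U}(x)$. If $D\subset K_\theta(b)$, the integrand vanishes on $\overline D$ and is unchanged. If $K_\theta(b)\subset D$, the strong Markov property turns it into $1-h_-^{D,U}(x)$. This proves (7) for $U=(b,1]$, with $K_\theta(U)=K_\theta(b)$.

For $U=[b,1]$ with $0<b\le1$, take $b_j$ strictly increasing to $b$ and put $K_\theta(U)=\bigcup_jK_\theta(b_j)$. The events $\{T_{D\cup K_\theta(b_j)}<T_{(b_j,1]}\}$ increase almost surely to $\{T_{D\cup K_\theta(U)}<T_U\}$. So (7) passes to the limit whenever $x<b$ and $\sup D<b$. In both cases, $K_\theta(U)$ is disjoint from $U$ and contains $K_\theta(b')$ for all $b'<\inf U$.

**Step 5 (the responses determine $K_\theta$).** For $y<\inf U$ and a closed lower set $D$ not containing $y$, put
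$$\kappa^{D,U}(y)=\frac{h_+^{D,U}(y)}{1-h_-^{D,U}(y)}=\frac{h_+^{D,U}(y)}{h_+^{D,U}(y)+1-\mathbb E_ye^{-T_D\wedge T_U}}.$$
The second form shows that $\kappa$ increases when $U$ is enlarged. The integrand in (7) is at most $1-h_-^{D,U}(y)$. It equals this bound when $K_\theta\subset D$ and vanishes when $y\in K_\theta$. Therefore
$$y\in K_\theta(b)\ \Rightarrow\ \kappa^{D,(b,1]}(y)\le\theta,\qquad K_\theta(b)\subset D\ \Rightarrow\ \kappa^{D,(b,1]}(y)\ge\theta.\tag{13}$$

Suppose that $y<b<1$ and $y\in\tilde K_\theta(b)$. Fix $\theta'\in(\theta,1)$ and $b<b_1<b_2<1$. By Step 3, there are transfers $z_i=(\alpha_i,\beta_i)$ with $\beta_1<\beta_2$, $\alpha_i=A_y(\beta_i)$ and $S_+(z_i)=U_i:=[b_i,1]$. Put $D_i=S_-(\alpha_i-\varepsilon,\beta_i)$. All these objects are common to the two models.

For $\{i,k\}=\{1,2\}$, the saddle inequalities (2) give, in either model,
$$\alpha_i-\varepsilon\le J_y^{(\alpha_i-\varepsilon,\beta_i)}(T_{D_i},T_{U_k}),\qquad J_y^{z_k}(T_{D_i},T_{U_k})\le\alpha_k.$$
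The two payoffs use the same stopping times, so the running payoff cancels on subtraction. What remains is
$$\alpha_i-\alpha_k-\varepsilon\le(\beta_i-\beta_k)\,\kappa^{D_i,U_k}(y).\tag{14}$$

Let $\lambda=(\alpha_2-\alpha_1)/(\beta_2-\beta_1)$. Apply (14) to $\tilde X$ with $i=2$. Since $U_1\subset(b,1]$, the first part of (13) gives $\lambda\le\theta$ as $\varepsilon\downarrow0$.

Suppose that $y\notin K_{\theta'}(b_2)$. This closed lower set then lies in $[0,y)$, so by Step 3 it lies in $D_1$ for small $\varepsilon$. Apply (14) to $X$ with $i=1$. Since $U_2\supset(b_2,1]$, the second part of (13) gives $\lambda\ge\theta'$, a contradiction.

Hence $y\in K_{\theta'}(b_2)$ for every $b_2\in(b,1)$, and so $y\in K_{\theta'}(b)$. Taking closures gives $\tilde K_\theta(b)\subset K_{\theta'}(b)$ whenever $\theta<\theta'$. The same holds with the models exchanged. Both families increase in $\theta$, so they agree for all but countably many $\theta$. The same is then true of $K_\theta(U)$ and $\tilde K_\theta(U)$ for each $U$ in Step 4.

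**Step 6 (uniqueness of the exit probabilities).** Put $\delta_\pm^{D,U}=h_\pm^{D,U}-\tilde h_\pm^{D,U}$. Let $\Delta\le1$ be the supremum of $\|\delta_\pm^{D,U}\|_{L^1(0,1)}$ over both signs and all disjoint lower and upper sets. These functions are bounded by one and vanish below $\sup D$ and above $\inf U$. Hence
$$\|\delta_\pm^{D,U}\|_{L^1}\le\inf U-\sup D.$$

Fix an integer $m\ge2$. By Step 4, there is $p>0$ such that $k/m\in K_{1-p}((k+1)/m)$ for $k=0,\dots,m-2$. Then $\inf U-\sup K_\theta(U)\le2/m$ for every $\theta\ge1-p$ and every $U$ in Step 4.

If $U$ is empty or $\sup D=\inf U$, then $\|\delta_+^{D,U}\|_{L^1}=0$. Otherwise subtract the identities (7) for the two models and use Step 5:
$$\|\delta_+^{D,U}\|_{L^1}\le\int_0^1\|\delta_-^{D\cup K_\theta(U),U}\|_{L^1}\,d\theta\le(1-p)\Delta+\frac{2p}m.$$
After decreasing $p$ if necessary, the mirror argument gives the same bound for $\delta_-$. Thus $\Delta\le2/m$ for every $m$, and $\Delta=0$.

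In particular, $H_{[b,1]}=\tilde H_{[b,1]}$ almost everywhere. For $0<b'<b$ and large $j$, (12) at level $b'$ places a continuous nondecreasing function between $H_{[b,1]}$ and $H_{(b',1]}$. Letting $b'\uparrow b$ shows that $H_{[b,1]}$ is an infimum of such functions, hence nondecreasing and right-continuous. The same holds for $\tilde H_{[b,1]}$, and both equal $1$ at $x=1$. They therefore agree everywhere. By symmetry, $H_{[0,a]}=\tilde H_{[0,a]}$ for every $a$.

**Step 7 (the generator).** Let $\Pi_A(x,dy)=\mathbb E_x[e^{-T_A};X_{T_A}\in dy]$. The strong Markov property gives $\Pi_{[0,a]}H_{[0,a']}=H_{[0,a\wedge a']}$ in both models. By Step 6, the signed measure $\nu=\Pi_{[0,a]}(x,\cdot)-\tilde\Pi_{[0,a]}(x,\cdot)$ annihilates every $H_{[0,a']}$, including $H_{[0,1]}=1$.

Let $\psi$ be continuous and nondecreasing. Apply (9) to $X$ with payoff $\psi$, taking $\alpha_0<\min\psi$ and $\beta>\max\psi$. By Lemma 1(ii), Min never stops, and at $\alpha_0$ neither does Max. Hence
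$$R\psi=\beta-\int_{\alpha_0}^\beta H_{S_-(\alpha,\beta)}\,d\alpha,$$
so $\nu$ annihilates $R\psi$. These functions span a dense subspace of $C[0,1]$, which gives $\nu=0$. Thus $\Pi_{[0,a]}=\tilde\Pi_{[0,a]}$, and likewise $\Pi_{[b,1]}=\tilde\Pi_{[b,1]}$.

For $a<x<b$, take the difference between the two models' discounted exit distributions from $(a,b)$. Let $\nu_-$ and $\nu_+$ be its restrictions to $[0,a]$ and $[b,1]$. Decomposing each one-sided passage at the exit time gives
$$\nu_+=-\nu_-\Pi_{[b,1]},\qquad\nu_-=-\nu_+\Pi_{[0,a]}.$$
In total variation, $\|\nu_-\|\le\|\nu_+\|\le H_{[b,1]}(a)\|\nu_-\|$. Since $H_{[b,1]}(a)<1$, both measures vanish.

The two models therefore share the kernel $\Pi^\varepsilon(x,\cdot)=\Pi_{\{y:|y-x|\ge\varepsilon\}}(x,\cdot)$. The successive times at which $X$ has moved by $\varepsilon$ tend to infinity, because its paths are càdlàg. For $\psi\in C[0,1]$, freeze $\psi(X)$ between these times. The error is at most the modulus of continuity of $\psi$ at $\varepsilon$, so
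$$R\psi=\lim_{\varepsilon\downarrow0}\sum_{k\ge0}(\Pi^\varepsilon)^k\big[\psi\cdot(1-\Pi^\varepsilon1)\big]=\tilde R\psi.$$
Equal resolvents have equal generators, and hence equal semigroups. □
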